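# An Impossibility Theorem for Problem-Independent Smoothing-Regularization Approaches to Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing-regularization for mathematical programs with vanishing constraints (MPVCs) is known to have strongly stationary limits under the VC-MFCQ and asymptotic nondegeneracy, a condition on the iterates. We prove that redesigning the regularization cannot remove the need for an extra condition. The result covers every consistent scheme that is a fixed function of the constraint values and whose local minimizers have Lagrange multipliers. There is one finite list of MPVCs with linear data, all satisfying the VC-MFCQ, such that each scheme has, on one of them, local minimizers accumulating at a point with a feasible descent direction. With cubic data, that point can also be made to satisfy the Guignard constraint qualification. For twice continuously differentiable schemes with auxiliary variables, we prove the corresponding statement about second-order stationary points. The results for linear data hold with any closed nonconvex cone in place of the vanishing constraint.

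## 1. Introduction

A mathematical program with vanishing constraints has the form

$$
\begin{aligned}
\min\ & f(z)\\
\text{s.t. } & g(z)\le 0,\quad h(z)=0,\\
& H_i(z)\ge 0,\quad G_i(z)H_i(z)\le 0,\quad i=1,\dots,l,
\end{aligned}\tag{1}
$$

with continuously differentiable data on $\mathbb R^n$. The model comes from structural topology design [1]. Since it usually violates the standard constraint qualifications, it is often replaced by a sequence of regularized problems. Two properties are wanted of such a replacement.

- (I) Local minimizers of the regularized problems have Lagrange multipliers, so that standard methods apply.
- (II) Their limits have no feasible first-order descent direction for the original problem.

Achtziger, Hoheisel and Kanzow [2] obtained both properties for their smoothing-regularization under the VC-LICQ and asymptotic nondegeneracy. Hu, Chen, Zhu and Zhang [3] replaced the VC-LICQ by the VC-MFCQ and asked whether it can be weakened further. The other hypothesis is more troublesome, because it concerns the iterates and cannot be checked in advance.

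Many other regularizations have been proposed for vanishing constraints [4–7] and for complementarity constraints [8–11]. Their convergence theorems typically give a weaker kind of stationarity. They reach (II) only with an extra hypothesis, such as asymptotic weak nondegeneracy [6, 8] or upper level strict complementarity [9].

A given scheme is easily defeated. Consider

$$
\min\ -3z_1-z_2\quad\text{s.t.}\quad z_2\ge0,\quad z_1\ge0,\quad (z_1+z_2)z_1\le0 .
$$

The feasible set is a ray, and the origin is its worst point. Yet if the last constraint is relaxed to $(z_1+z_2)z_1\le\varepsilon$, then $(\sqrt\varepsilon,0)$ is a strict local minimizer. One may hope to avoid this with a better design, for example by shifting the corner, coupling the constraints, smoothing the ordinary constraints as well, or using several scales.

We show that no such design exists among schemes that act only on the constraint values and approximate the original constraints in the sense of Definition 4.

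- Without auxiliary variables, (I) and (II) are incompatible on one fixed finite list of linear problems satisfying a Mangasarian–Fromovitz condition (Theorem 13).
- With any number of auxiliary variables and $C^2$ regularizing functions, the second-order versions of (I) and (II) are incompatible (Theorem 14).
- For MPVCs, both failures occur with cubic data at points satisfying the VC-MFCQ and the Guignard constraint qualification (Theorem 17). At such points strong stationarity is a necessary optimality condition.

The first two results hold for every closed nonconvex cone. They therefore also cover complementarity, switching, cardinality and rank constraints.

The closest negative results we know are the following. Kanzow and Schwartz [12] showed, scheme by scheme, that inexact solution of the subproblems destroys the stronger convergence properties of several relaxations; see [7] for MPVCs. Levin, Kileel and Boumal [13] showed that a smooth parametrization of a set maps first-order critical points to stationary points for all objectives only where the tangent cone is a linear space. Our results concern all schemes in the class at once, and Theorem 13 concerns exact local minimizers. They also differ from the familiar fact that a minimizer need not be strongly stationary without linear independence [14], because our limits have feasible descent rays.

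Section 2 defines the class of schemes, Section 3 constructs the test problems and proves the theorems, and Section 4 discusses their scope. Throughout, $e_i$ is the $i$th unit vector and $\mathbf 1$ is the vector of ones. The indicator $\iota_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

## 2. Preliminaries

We begin with the stationarity concepts for an ordinary nonlinear program.

**Definition 1.** A feasible point is *stationary* if it satisfies the KKT conditions. For $C^2$ data, it is *second-order stationary* if, for some KKT multiplier, the Hessian of the Lagrangian is positive semidefinite on the common null space of the gradients of all active constraints. It is *B-stationary* if the derivative of the objective is nonnegative on the tangent cone of the feasible set. The *Guignard constraint qualification* (GCQ) holds if the closed convex hull of the tangent cone equals the linearized cone.

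Local minimizers are stationary under the GCQ, hence under the MFCQ, and second-order stationary under the LICQ. For (1), strong stationarity is equivalent to the KKT conditions [1]. It therefore implies B-stationarity.

Let $V\subset\mathbb R^r$ be a closed cone, not necessarily convex. We work with problems

$$
\min\ f(z)\quad\text{s.t.}\quad c(z):=(F(z),g(z))\in D:=V\times\mathbb R^m_- . \tag{2}
$$

We call (2) *linear* if $f,F,g$ are linear maps. The origin is then feasible. An MPVC with one vanishing constraint is the case

$$
F=(G,H),\qquad V_{\rm vc}=\{(G,H)\in\mathbb R^2: H\ge0,\ GH\le0\}.
$$

**Definition 2.** Problem (2) satisfies the *tightened MFCQ* if, at every feasible $z$, the Jacobian $F'(z)$ has rank $r$ and some $d$ satisfies $F'(z)d=0$ and $g'(z)d<0$.

**Remark 3.** Since $F'(z)$ is onto, a small change of $d$ gives the components of $F'(z)d$ any prescribed signs while preserving $g'(z)d<0$. For $V=V_{\rm vc}$, the tightened MFCQ therefore implies the VC-MFCQ of [1, 3] at every feasible point.

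Next we say what counts as a regularization.

**Definition 4.** Fix $V$ and $m$. A *scheme* replaces each problem (2) by the sequence

$$
\begin{aligned}
\min_{z,\omega}\ & f(z)+\varphi_k(c(z),\omega)\\
\text{s.t. } & \psi_k(c(z),\omega)\le0,\quad \chi_k(c(z),\omega)=0,\qquad k=1,2,\dots
\end{aligned}\tag{$R_k$}
$$

Here $\omega\in\mathbb R^{N_k}$ is a vector of auxiliary variables, which may be absent. The function $\varphi_k$ and the vector functions $\psi_k,\chi_k$ are $C^1$ on a common open domain and do not depend on $f,F,g$. Put

$$
\Phi_k(y)=\inf\{\varphi_k(y,\omega):\ \psi_k(y,\omega)\le0,\ \chi_k(y,\omega)=0\},
$$

with $\inf\emptyset=+\infty$. We require the following consistency conditions.

- (A1) $\Phi_k$ is lower semicontinuous, and the infimum is attained whenever it is not $+\infty$.
- (A2) If $y_k\to y$, then $\liminf_k\Phi_k(y_k)\ge\iota_D(y)$.
- (A3) For each linear problem satisfying the tightened MFCQ, there are $z_k\to0$ with $\limsup_k\Phi_k(c(z_k))\le0$.

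The scheme is $C^2$ if all the functions $\varphi_k,\psi_k,\chi_k$ are.

**Remark 5.** Condition (A2) says that the constraints are enforced in the limit. Condition (A3) holds whenever $\Phi_k(0)\to0$. The approach of [2, 3] has $\varphi_k=0$ and the constraints $g\le0$ and $r_{\varepsilon_k}(G,H)\le\varepsilon_k$, where $\varepsilon_k\downarrow0$ and

$$
r_\varepsilon(G,H)=\tfrac12\Big(GH+\sqrt{G^2H^2+\varepsilon^2}+\sqrt{H^2+\varepsilon^2}-H\Big).
$$

It is a scheme because $r_\varepsilon\ge\max\{GH,0\}+\max\{-H,0\}$ and $r_\varepsilon(0,0)=\varepsilon$. The relaxations in [4–6, 9] and the usual smooth exterior penalties are further examples. No symmetry, separability or rate of approximation is assumed.

Property (I) takes the following form.

**Definition 6.** A scheme is *regular* if each linear problem satisfying the tightened MFCQ has a neighborhood $U$ of the origin such that, for all large $k$, every local minimizer of $(R_k)$ with $z\in U$ is stationary. A $C^2$ scheme is *second-order regular* if these minimizers are second-order stationary.

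The minimizers that violate (II) will have an additional property.

**Definition 7.** A point $z$ is a *trapped minimizer* of $(R_k)$ if it lies in a bounded open set $U$, minimizes $f+\Phi_k\circ c$ over $\overline U$, and has a finite value strictly smaller than every value on $\partial U$.

A continuous descent path that starts at such a point cannot leave $U$. If $\omega$ attains $\Phi_k(c(z))$, then $(z,\omega)$ is a local minimizer of $(R_k)$. Every strict local minimizer of $f+\Phi_k\circ c$ is trapped.

## 3. Convergence Properties That Cannot Be Combined

Let $V\subset\mathbb R^r$ be a closed nonconvex cone, and let $m=r+5$.

The idea of the proof is as follows. If there are no spurious minimizers, then the best regularized value along an infeasible ray cannot increase when the ray is turned toward a feasible descent direction. Nonconvexity lets us make four such turns and return to the same constraint direction with a worse objective slope. Hence the regularization gains nothing along that ray, and the corner survives. Multipliers at the surviving corner then produce a spurious point after all.

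We first construct the test problems. Some segment with endpoints in $V$ is not contained in $V$. Let $a,b\in V$ be the endpoints of a component of its part outside $V$. Since $V$ is a cone,

$$
\alpha a+\beta b\notin V\qquad\text{for all }\alpha,\beta>0. \tag{3}
$$

Choose $v_1,\dots,v_{r+1}$ that span $\mathbb R^r$ and sum to zero. On the space $W=\mathbb R^4\times\mathbb R^{r+1}\times\mathbb R$ of points $w=(u,s,\theta)$, define

$$
\begin{aligned}
f(w)&=\theta,\\
F(w)&=(u_1+u_2)a+(u_3+u_4)b+\sum_j s_jv_j,\\
g_i(w)&=-u_i-\sum_j s_j\quad(i=1,\dots,4),\\
g_{4+j}(w)&=-s_j\quad(j=1,\dots,r+1).
\end{aligned}\tag{4}
$$

Restricting (4) to a subspace $E\subset W$ gives a linear problem of the form (2), which we also call $E$.

Write $[u,\theta]=(u,0,\theta)$ and $e_\theta=[0,1]$. For $i=1,\dots,4$ and $\kappa\in\{-1,1\}^4$, put

$$
d_i=[e_i,-1],\qquad x_\kappa=x_{\kappa,0}=[\kappa,-16],\qquad x_{\kappa,i}=x_{\kappa,i-1}+(3-\kappa_i)d_i .
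$$

Each $d_i$ spans a feasible ray on which $f$ decreases. Direct calculation gives

$$
x_{\kappa,4}=3x_{\mathbf 1}+\gamma_\kappa e_\theta,\qquad \gamma_\kappa=20+\sum_i\kappa_i>0,\qquad -x_\kappa=x_{-\kappa}+32e_\theta . \tag{5}
$$

The five vectors

$$
q_i=-d_i+e_\theta=[-e_i,2]\quad(i=1,\dots,4),\qquad q_5=x_{\mathbf 1}+8e_\theta=[\mathbf 1,-8] \tag{6}
$$

sum to zero. With indices taken modulo $5$, there are thus vectors $p_n$ such that $p_0=0$ and $p_n-p_{n-1}=q_n$. Given constants $M\ge2$ and $0<\eta\le1$, and an index $\nu\in(\mathbb Z/5\mathbb Z)^{r+1}$, define

$$
\sigma_\nu(s)=\Big(0,\ s,\ M\sum_j s_j\Big)+\eta\sum_j s_jp_{\nu_j},\qquad S_\nu=\sigma_\nu(\mathbb R^{r+1}),
$$

$$
C_{\nu,\kappa,i}=S_\nu+\mathbb R_+(-d_i)+\mathbb R_+x_{\kappa,i}\qquad(i=1,\dots,4).
$$

All entries of the $u$-part of $x_{\kappa,i}$ are nonzero. Hence the sum $S_\nu+\mathbb Rd_i+\mathbb Rx_{\kappa,i}$ is direct.

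The test problems form two finite families:

$$
\begin{aligned}
\mathcal A:&\quad S_\nu+\mathbb Rd_i\quad\text{and}\quad S_\nu+\mathbb Rd_i+\mathbb Rx_{\kappa,i};\\
\mathcal B:&\quad S_0+\mathbb Rx_\kappa\quad\text{and}\quad T_j^\pm=\{\sigma_0(s)\pm\eta s_je_\theta:\ s\in\mathbb R^{r+1}\}.
\end{aligned}
$$

Each has at most $r+3$ variables. Their basic properties are collected in the next lemma.

**Lemma 8.** *There is $M\ge2$ such that the following hold for all sufficiently small $\eta>0$.*

1. *Every $S_\nu$ and every problem in $\mathcal A\cup\mathcal B$ satisfies the tightened MFCQ.*
2. *Every nonzero $w\in C_{\nu,\kappa,i}$ with $c(w)\in D$ has $f(w)>0$.*
3. *The origin is not B-stationary for any problem in $\mathcal A$, and it is the unique solution of every problem in $\mathcal B$.*

*Proof.* (1) For $\eta=0$, the map $F\circ\sigma_\nu$ has rank $r$ and kernel $\mathbb R\mathbf 1$, and $g(\sigma_\nu(\mathbf 1))<0$. For small $\eta$ the rank persists, and the kernel contains a vector close to $\mathbf 1$. This proves the claim for $S_\nu$ and for every subspace containing it. The problems $T_j^\pm$ have the same constraints as $S_0$.

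(2) First let $\eta=0$. Consider the feasible points

$$
w=\sigma_\nu(s)-\alpha d_i+\beta x_{\kappa,i},\qquad \alpha,\beta\ge0,\qquad \|(s,\alpha,\beta)\|=1 .
$$

Feasibility gives $s\ge0$. Suppose that $s=0$. Then feasibility also gives $u\ge0$. If $\beta=0$, then $u_i=-\alpha<0$, which is impossible. If $\beta>0$, the three entries of $u$ other than $u_i$ are nonzero, hence positive. Then $u_1+u_2>0$ and $u_3+u_4>0$, which contradicts (3).

Thus $\sum_js_j>0$ on the set of these parameters, which is compact and independent of $M$. Since $f(w)-M\sum_js_j$ is bounded there independently of $M$, we have $f(w)>0$ for large $M$. Fix such an $M$. If the claim failed along a sequence $\eta\to0$, a limit of normalized counterexamples would be a counterexample for $\eta=0$, because $D$ is closed.

(3) Each problem in $\mathcal A$ contains some $d_i$. For $S_0+\mathbb Rx_\kappa$, use part 2 and the last identity in (5). A nonzero feasible point of $T_j^\pm$ has $s\ge0$ and $f\ge(M-\eta)\sum_js_j>0$. $\square$

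We fix $M$ and $\eta$ as in Lemma 8. They do not depend on any scheme. Now take a scheme and put

$$
\Psi_k(w)=\theta+\Phi_k(c(w)).
$$

Since $c$ does not depend on $\theta$,

$$
\Psi_k(w+te_\theta)=\Psi_k(w)+t. \tag{7}
$$

For a closed cone $C\subset W$ and a vector $x\in W$, let

$$
\operatorname{val}_k(C)=\min\{\Psi_k(w):w\in C,\ \|w\|\le1\},\qquad \operatorname{val}_k(S_\nu;x)=\operatorname{val}_k(S_\nu+\mathbb R_+x).
$$

Let $\mathcal C$ be the finite family of the cones $S_\nu$, $S_\nu+\mathbb R_+(-d_i)$, $S_\nu+\mathbb R_+x_{\kappa,i}$ (including $i=0$) and $C_{\nu,\kappa,i}$. A standard epi-convergence argument (compare [15, Chapter 7]) locates the minimizers over these cones.

**Lemma 9.** *There are numbers $\delta_k\to0$, $\delta_k\ge0$, such that, for all large $k$ and all $C\in\mathcal C$, the value $\operatorname{val}_k(C)$ is finite and every point attaining it has norm at most $\delta_k$.*

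*Proof.* The minimum is attained by (A1). Since $C$ contains some $S_\nu$, Lemma 8(1) and (A3) give $\limsup_k\operatorname{val}_k(C)\le0$. By (A2), every accumulation point $w$ of minimizers satisfies $f(w)+\iota_D(c(w))\le0$. As $C$ lies in some $C_{\nu,\kappa,i}$, Lemma 8(2) gives $w=0$. The claim follows because the unit ball is compact and $\mathcal C$ is finite. $\square$

Let $K$ be the set of those $k$ for which no problem in $\mathcal A$ has a trapped minimizer of $(R_k)$ of norm at most $\delta_k$. The next lemma is the main step.

**Lemma 10.** *For all large $k\in K$ and all $\nu,\kappa,i$,*

$$
\operatorname{val}_k(S_\nu;-d_i)=\operatorname{val}_k(S_\nu;x_\kappa)=\operatorname{val}_k(S_\nu). \tag{8}
$$

*Proof.* Take $k$ so large that $\delta_k<1$. Write $S=S_\nu$ and drop the index $k$. Note that $\operatorname{val}(S;x)\le\operatorname{val}(S)$ for every $x$.

Suppose that $\operatorname{val}(S;-d_i)<\operatorname{val}(S)$. Then no minimizer lies in $S$, and by Lemma 9 none lies on the unit sphere. Each minimizer is therefore trapped for the problem $S+\mathbb Rd_i$, contrary to $k\in K$. Hence $\operatorname{val}(S;-d_i)=\operatorname{val}(S)$.

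The boundary of $C_{\nu,\kappa,i}$ in $S+\mathbb Rd_i+\mathbb Rx_{\kappa,i}$ consists of the two faces $S+\mathbb R_+(-d_i)$ and $S+\mathbb R_+x_{\kappa,i}$. By the same argument, $\operatorname{val}(C_{\nu,\kappa,i})$ must be attained on one of them. Therefore

$$
\operatorname{val}(C_{\nu,\kappa,i})=\min\{\operatorname{val}(S),\operatorname{val}(S;x_{\kappa,i})\}=\operatorname{val}(S;x_{\kappa,i}).
$$

Since $x_{\kappa,i-1}\in C_{\nu,\kappa,i}$, it follows that $\operatorname{val}(S;x_{\kappa,i-1})\ge\operatorname{val}(S;x_{\kappa,i})$. Applying this for $i=1,\dots,4$ gives

$$
\operatorname{val}(S;x_\kappa)\ge\operatorname{val}(S;x_{\kappa,4}).
$$

Let $\sigma+tx_{\kappa,4}$, with $\sigma\in S$ and $t\ge0$, attain the value on the right. By Lemma 9, $\sigma$ and $t$ tend to zero, so $\sigma+3tx_{\mathbf 1}$ lies in the unit ball for large $k$. Now (5) and (7) yield

$$
\operatorname{val}(S;x_\kappa)\ge\operatorname{val}(S;x_{\kappa,4})\ge\operatorname{val}(S;x_{\mathbf 1})+\gamma_\kappa t. \tag{9}
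$$

For $\kappa=\mathbf 1$ this forces $t=0$. The minimizer then lies in $S$, so

$$
\operatorname{val}(S;x_{\mathbf 1})\ge\operatorname{val}(S;x_{\mathbf 1,4})=\operatorname{val}(S).
$$

Substituting this into (9) proves (8) for every $\kappa$. $\square$

So far the scheme could have moved the corner away from the origin. Comparing the subspaces $S_\nu$ with one another rules this out.

**Lemma 11.** *For all large $k\in K$, the value $\Phi_k(0)$ is finite, and the origin is a local minimizer of $\Psi_k$ on every subspace in $\mathcal B$.*

*Proof.* Let $v_*=\min_\nu\operatorname{val}_k(S_\nu)$. By (6), (7) and (8), there is $\rho>0$, independent of $k$, such that

$$
\Psi_k(\sigma_\nu(s)+tq_n)\ge v_*+t\qquad(\|s\|_\infty\le\rho,\ 0\le t\le\rho) \tag{10}
$$

for all $\nu$ and $n$. For each $j$ we have

$$
\sigma_\nu(s)=
\begin{cases}
\sigma_{\nu-e_j}(s)+\eta|s_j|\,q_{\nu_j}, & s_j\ge0,\\
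\sigma_{\nu+e_j}(s)+\eta|s_j|\,q_{\nu_j+1}, & s_j\le0.
\end{cases}
$$

Choosing $j$ with $|s_j|=\|s\|_\infty$ and using (10), we obtain

$$
\Psi_k(\sigma_\nu(s))\ge v_*+\eta\|s\|_\infty\qquad(\|s\|_\infty\le\rho). \tag{11}
$$

For large $k$, Lemma 9 allows us to apply (11) to a point attaining $v_*$. That point must have $s=0$. Hence $\Psi_k(0)=v_*$ is finite, and $\operatorname{val}_k(S_\nu)=\Psi_k(0)$ for all $\nu$.

By (7) and (11), the origin is a local minimizer on $T_j^\pm$. By (8), it is a local minimizer on $S_0+\mathbb R_+x_\kappa$. The other half of $S_0+\mathbb Rx_\kappa$ is covered by (8) for $-\kappa$, together with (5) and (7). $\square$

We also need an elementary observation.

**Lemma 12.** *Let $\mathcal N\subset\mathbb R^4$ contain, for each $\kappa\in\{-1,1\}^4$, a vector $\pi$ with $\kappa^T\pi>4$. Then there are an index $i$ and vectors $\pi',\pi''\in\mathcal N$ with $\pi_i'<1<\pi_i''$.*

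*Proof.* Otherwise, for each $i$, either $\pi_i\le1$ throughout $\mathcal N$ or $\pi_i\ge1$ throughout $\mathcal N$. Put $\kappa_i=1$ in the first case and $\kappa_i=-1$ otherwise. Then $\kappa^T\pi\le4$ on $\mathcal N$, a contradiction. $\square$

The two main proofs share some notation. For large $k\in K$, let $\omega^*$ attain $\Phi_k(0)$. By Lemma 11, $(0,\omega^*)$ is a local minimizer of $(R_k)$ for every problem in $\mathcal B$.

Call $\Lambda=(\lambda,\mu)$ *admissible* if $\lambda\ge0$ and $\lambda^T\psi_k(0,\omega^*)=0$. Define

$$
L_\Lambda(w,\omega)=\theta+(\varphi_k+\lambda^T\psi_k+\mu^T\chi_k)(c(w),\omega).
$$

All derivatives below are taken at $(0,\omega^*)$. Put $\pi(\Lambda)=\nabla_uL_\Lambda\in\mathbb R^4$. Then

$$
L_\Lambda'e_\theta=1,\qquad L'_\Lambda x_\kappa=\kappa^T\pi(\Lambda)-16,\qquad L'_\Lambda d_i=\pi_i(\Lambda)-1. \tag{12}
$$

**Theorem 13.** *Let $V$ be a closed nonconvex cone, let $m=r+5$, and take any scheme without auxiliary variables. For every sufficiently large $k$, at least one of the following holds.*

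- *(a) For some problem in $\mathcal A$, problem $(R_k)$ has a trapped minimizer of norm at most $\delta_k$.*
- *(b) For some problem in $\mathcal B$, the origin is a local minimizer of $(R_k)$ but is not stationary.*

*In particular, every regular scheme without auxiliary variables has, on some problem in $\mathcal A$ and along a subsequence, trapped minimizers converging to a point that is not B-stationary.*

*Proof.* Suppose that $k$ is large and that both (a) and (b) fail. Then $k\in K$, and by Lemma 11 the origin is stationary for $(R_k)$ on every problem in $\mathcal B$.

For each $\kappa$, the problem $S_0+\mathbb Rx_\kappa$ supplies an admissible $\Lambda$ such that $L'_\Lambda$ vanishes on $S_0$ and $\kappa^T\pi(\Lambda)=16$. By Lemma 12, two of these multipliers satisfy

$$
\pi_i(\Lambda')<1<\pi_i(\Lambda'') \tag{13}
$$

for some $i$. We claim that the origin is a strict local minimizer of $(R_k)$ for the problem $S_0+\mathbb Rd_i$. This contradicts the failure of (a).

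Let $P(w)=\theta+\varphi_k(c(w))$. If the claim is false, there are nonzero feasible points tending to the origin at which $P\le P(0)$. Normalizing them and passing to a limit gives a nonzero direction $w=\sigma_0(s)+\tau d_i$ that satisfies the linearized constraints of $(R_k)$ and has $P'w\le0$. Consequently,

$$
L'_\Lambda w\le P'w\le0\qquad\text{for every admissible }\Lambda. \tag{14}
$$

For $\Lambda'$ and $\Lambda''$, the left side equals $\tau(\pi_i-1)$. By (13), $\tau=0$.

The multiplier of the problem $T_j^\pm$ satisfies $L'_\Lambda\sigma_0(s)=\mp\eta s_j$, by (12). Applying (14) with both signs gives $s_j=0$ for every $j$. Hence $w=0$, a contradiction, and the claim is proved.

For a regular scheme, (b) fails for all large $k$. Since $\mathcal A$ is finite, one of its problems occurs in (a) infinitely often. The last assertion now follows from Lemma 8(3). $\square$

Auxiliary variables are used, for instance, in lifting methods [16]. For schemes that use them, the obstruction appears at second order.

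**Theorem 14.** *Let $V$ be a closed nonconvex cone, let $m=r+5$, and take any $C^2$ scheme, with any number of auxiliary variables. For every sufficiently large $k$, at least one of the following holds.*

- *(a) For some problem in $\mathcal A$, problem $(R_k)$ has a trapped minimizer of norm at most $\delta_k$.*
- *(b) For some problem in $\mathcal B$, problem $(R_k)$ has a local minimizer $(0,\omega^*)$ that is not second-order stationary.*
- *(c) For some problem $S_0+\mathbb Rd_i\in\mathcal A$, problem $(R_k)$ has a second-order stationary point $(0,\omega^*)$.*

*In particular, every second-order regular scheme has, on some problem in $\mathcal A$ and along a subsequence, second-order stationary points whose $z$-components converge to a point that is not B-stationary.*

*Proof.* Suppose that $k$ is large and that (a) and (b) fail. Then $k\in K$, and $(0,\omega^*)$ is second-order stationary for every problem in $\mathcal B$.

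Let $Z$ be the subspace of $S_0\times\mathbb R^{N_k}$ on which the derivatives of all active constraints of $(R_k)$ vanish. Let $\mathcal M$ be the set of admissible $\Lambda$ for which $L'_\Lambda$ vanishes on $S_0\times\mathbb R^{N_k}$ and $L''_\Lambda$ is positive semidefinite on $Z$. This set is convex, because $L_\Lambda$ is affine in $\Lambda$.

For each $\kappa$, the problem $S_0+\mathbb Rx_\kappa$ supplies some $\Lambda\in\mathcal M$ with $\kappa^T\pi(\Lambda)=16$. Lemma 12 gives an index $i$ and multipliers $\Lambda',\Lambda''\in\mathcal M$ satisfying (13). A convex combination $\Lambda\in\mathcal M$ of these has $\pi_i(\Lambda)=1$. By (12), it is a KKT multiplier at $(0,\omega^*)$ for the problem $S_0+\mathbb Rd_i$.

Now let $(\sigma_0(s)+\tau d_i,\dot\omega)$ be a direction on which the derivatives of all active constraints vanish. The functional $L'_{\Lambda''}-L'_{\Lambda'}$ is a linear combination of those derivatives. Hence

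$$
\tau\big(\pi_i(\Lambda'')-\pi_i(\Lambda')\big)=0,
$$

so $\tau=0$. The direction thus lies in $Z$, where $L''_\Lambda$ is positive semidefinite. This proves (c).

For a second-order regular scheme and large $k$, (b) fails and the minimizers in (a) give second-order stationary points. The last assertion follows because $\mathcal A$ is finite. $\square$

**Remark 15.** Neither alternative in Theorem 13 can be omitted for $V_{\rm vc}$. A smooth unconstrained penalty never satisfies (b), so it satisfies (a).

For the other direction, keep the original constraints and take $\varphi_k(y)=\varepsilon_k\|y\|^2$ with $\varepsilon_k\downarrow0$. A local minimizer $w$ minimizes a convex function on one of the two polyhedral branches of the feasible cone. By homogeneity and strict convexity in $c(w)$, we have $c(w)=\hat y/\varepsilon_k$, where $\hat y$ depends only on the problem and the branch. If $\|w\|\le\delta_k$ and $k$ is large, then $c(w)=0$. For a problem in $\mathcal A$, some $d_i$ is then a feasible descent direction at $w$, which is impossible. So this scheme avoids (a), and it satisfies (b).

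**Remark 16.** If $V$ is a convex polyhedral cone, leaving a linear problem unchanged gives both (I) and (II). Combined with Theorem 13, this yields a characterization. A finite union of polyhedral cones admits, for every $m$, a regular scheme without auxiliary variables that has property (II) on all linear problems satisfying the tightened MFCQ if and only if it is convex.

We return to the MPVC. Strong stationarity is a necessary optimality condition under the GCQ, so one might hope to obtain it at least at limits where the GCQ holds. This also fails.

**Theorem 17.** *There is a finite family $\mathcal A'$ of MPVCs, each with one vanishing constraint, seven inequalities, at most five variables and polynomial data of degree at most three. Each problem satisfies the VC-MFCQ at all feasible points and the GCQ at the origin, and the origin is not strongly stationary. Moreover:*

1. *Every regular scheme without auxiliary variables has, on some problem in $\mathcal A'$, a subsequence of trapped minimizers converging to the origin.*
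2. *Every second-order regular scheme has, on some problem in $\mathcal A'$, a subsequence of second-order stationary points whose $z$-components converge to the origin.*

*Proof.* Apply the construction to $V_{\rm vc}$ with

$$
a=(1,0),\quad b=(0,1),\quad v_1=(-2,2),\quad v_2=(2,-1),\quad v_3=(0,-1).
$$

The family $\mathcal A'$ consists of the linear problems $S_\nu+\mathbb Rd_i$ and of the remaining problems of $\mathcal A$, written in the variables $(s,\tau,\xi)$ through

$$
w=\sigma_\nu(s)+\tau d_i+\xi^3x_{\kappa,i}. \tag{15}
$$

The derivatives with respect to $s$ are unchanged, so the tightened MFCQ and the VC-MFCQ hold. The ray along $d_i$ is still a feasible descent ray, so the origin is not strongly stationary.

The map (15) is a homeomorphism onto its subspace and hence preserves trapped minimizers. The preimage of a second-order stationary point is second-order stationary as well. Indeed, the gradient of the Lagrangian vanishes, so its Hessian is pulled back by the Jacobian of the substitution, and that Jacobian maps the new null space into the old one. Assertions 1 and 2 now follow from Theorems 13 and 14.

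It remains to verify the GCQ for sufficiently small $\eta$. First consider $S_\nu+\mathbb Rd_i$, with $w=\sigma_\nu(s)+\tau d_i$. For $n\in\{1,\dots,4\}\setminus\{i\}$ we have $-g_n=\sum_j(1+O(\eta))s_j$, so $g_n\le0$ follows from $s\ge0$. Replace $\tau$ by the coordinate

$$
\zeta=-g_i=\tau+\sum_j(1+O(\eta))s_j .
$$

Then $\{g\le0\}$ is the orthant $\{(s,\zeta)\ge0\}$, and

$$
(G,H)=\zeta a_i+\sum_js_j\big(v_j-a_i+O(\eta)\big),
$$

where $a_i=a$ for $i\le2$ and $a_i=b$ otherwise.

The gradient of $GH$ vanishes at the origin. The linearized cone is therefore the intersection of the orthant with $\{H\ge0\}$. It is generated by its vectors with $H=0$, which are feasible, and by the edges of the orthant with $H>0$. The $\zeta$-edge is feasible because $a_i\in V_{\rm vc}$. The $s_1$-edge is feasible because $v_1-a_i$ equals $(-3,2)$ or $(-2,1)$, and both are interior points of $V_{\rm vc}$. The other two edges have $H<0$. Thus feasible rays generate the linearized cone, and the GCQ holds.

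For (15), the linearized cone is the product of the cone just described and the $\xi$-axis. It suffices to show that both directions of this axis are tangent. By the tightened MFCQ there is $s^\circ$ such that $G<0$, $H>0$ and $g<0$ at $\sigma_\nu(s^\circ)$. After scaling $s^\circ$ up, both points $\sigma_\nu(s^\circ)\pm x_{\kappa,i}$ are feasible for (4). Hence the curve $(s,\tau,\xi)=(|\xi|^3s^\circ,0,\xi)$ is feasible, and it is tangent to the $\xi$-axis at the origin. $\square$

**Remark 18.** Theorems 12 and 15 of [3] give the MFCQ for the regularized problems and strong stationarity of the limit, under the VC-MFCQ and asymptotic nondegeneracy. By Theorem 17, no scheme without auxiliary variables has both conclusions once asymptotic nondegeneracy is dropped. This remains so if the iterates are exact local minimizers and the limit is assumed to satisfy the GCQ. The problems in $\mathcal A$ and $\mathcal A'$ are unbounded below, but this plays no role. One may add to $f$ a smooth term that vanishes on a large ball and makes $f$ coercive.

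## 4. Concluding Remarks

Under a Mangasarian–Fromovitz condition, a fixed regularization of the constraint values cannot both supply Lagrange multipliers and exclude limits with feasible descent directions. Auxiliary variables do not help when both requirements are posed for second-order stationary points. The only property of the constraint cone that we used is its nonconvexity.

The theorems say nothing about the case where all active gradients, including $\nabla G_i$ and $\nabla H_i$, are linearly independent. They also do not cover subproblems built from derivatives of the data, from earlier iterates, or from evaluations at several points. Methods that explore the branches of the feasible set, such as [17, 18], are of this kind. It remains open how little dependence on the problem is enough to restore B-stationarity under the VC-MFCQ.
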